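# A NOISY-OR DIVERGENCE CHARACTERIZES DOMAIN ADAPTATION FOR RANKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Invariant representation learning transfers a ranker between domains by making their feature distributions similar. The existing generalization bound, due to Xian et al., measures similarity by the Wasserstein distance between entire lists. This distance can be large when every ranker transfers, and its empirical version can need exponentially many samples in the list length. We replace it by a weaker quantity, the *hit divergence*, whose discriminator flags items one at a time and reports only whether any item was flagged. For MRR, NDCG, average precision and cutoff metrics, the transfer gap of a ranker with bounded scores is at most the hit divergence times logarithmic factors. For MRR and NDCG we prove a converse on *every* pair of feature distributions, so the bound is instance-optimal up to such factors. From $n$ lists of $\ell$ items in $\mathbb R^k$, the new divergence is estimated at rate $n^{-1/k}$ instead of $n^{-1/(\ell k)}$, and at rate $n^{-1/2}$ for parametric models.

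## 1 INTRODUCTION

A ranking model is often trained on a domain with plentiful relevance labels and deployed on a domain without them. The theory of Ben-David et al. (2007) explains when this works: the target risk is at most the source risk, plus a divergence between the feature distributions, plus a joint error term. The divergence determines what an adaptation method has to align.

Xian et al. (2023) brought this theory to listwise metrics. Their divergence is the Wasserstein distance between distributions of whole lists, and its coefficient grows polynomially with the list length $\ell$. They also point out that aligning the marginal distribution of items does not align the lists. This leaves open how much of the list structure a discriminator has to see.

We show that one bit per list is enough. An item-level network flags each item at random, and the discriminator sees whether the list contains a flag. The largest advantage of such a discriminator is the hit divergence $\Delta$. For Lipschitz item scorers with bounded range, we prove the following.

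- The transfer gap is at most $\Delta\cdot\mathrm{polylog}(\ell/\Delta)$ (Section 3). Here $\Delta$ is at most a Lipschitz constant times the Wasserstein distance, and it can be exponentially smaller. The feature map need not be invertible.
- The divergence can be estimated from a number of unlabeled lists that is polynomial in $\ell$ (Section 4).
- On every pair of feature distributions, the worst-case gap for MRR and for NDCG is at least $c\Delta/\log^2\ell$ (Section 5).

The joint error term of the earlier bound also needs a repair (Example 1). We give one for general labels, and we keep the original term, up to a factor of three, when each list has exactly one relevant item.

## 2 PRELIMINARIES

**Learning to Rank.** A domain is a distribution over lists $X$ of $\ell\ge2$ items with grades $Y\in\mathcal Y^\ell$, where $\mathcal Y=\{0=\gamma_0<\dots<\gamma_N\}$. A measurable feature map $g$ produces $Z=g(X)=(v_1,\dots,v_\ell)\in\mathcal V^\ell$, whose law is $\mu^Z$. The map $g$ may model interactions between items. The space $\mathcal V$ is a Polish metric space, and lists carry the metric $(\sum_i\mathrm{dist}(v_i,v_i')^2)^{1/2}$.

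A head $h:\mathcal V\to\mathbb R$ ranks by the Plackett-Luce (P-L) model with parameters $e^{h(v_i)}$. Equivalently, the items are sorted by independent exponential arrival times with rates proportional to $e^{h(v_i)}$ (see Yellott, 1977).

A ranking metric $u(r,y)\in[0,B]$ depends on the ranks $r$ and the grades $y$ through the sequence of grades in ranked order. Its regret and the associated risk are
$$\rho(r,y)=\max_{r'}u(r',y)-u(r,y),\qquad \mathcal E(h\circ g)=\mathbb E[\rho(R,Y)],$$
where $R$ is the P-L ranking. We also regard $u$ and $\rho$ as functions of the ranked sequence $y\in\mathcal Y^\ell$.

**Definition 1** (Metrics). *Let $D(r)=1/\log_2(1+r)$. For a ranked sequence $y\ne0$,*
$$\mathrm{RR}=\max_r\frac{y_r}{r},\qquad \mathrm{NDCG}=\frac{\sum_r y_rD(r)}{\mathrm{IDCG}(y)},\qquad \mathrm{AP}=\frac{\sum_{r'\le r}y_{r'}y_r/r}{\sum_r y_r}.$$
*Here $\mathrm{IDCG}(y)$ is the maximum of $\sum_ry_rD(r)$ over reorderings of $y$. RR and AP use binary grades, and MRR is the mean of RR. All three metrics vanish at $y=0$.*

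**Domain Adaptation.** Subscripts $S$ and $T$ denote source and target, and $W_1$ abbreviates the Wasserstein-1 distance $W_1(\mu_S^Z,\mu_T^Z)$. Theorem 2 in the preliminary version of Xian et al. (2023) states that
$$\mathcal E_T(h\circ g)\le\mathcal E_S(h\circ g)+2(2L_uL_yL_g+BL_h\sqrt\ell)\,W_1+\lambda_g^*,\tag{1}$$
where $\lambda^*_g=\inf_{h'}(\mathcal E_S(h'\circ g)+\mathcal E_T(h'\circ g))$. The constants $L_u,L_y,L_g,L_h$ are Lipschitz constants of the metric, the labels, the inverse of $g$ on each domain, and the heads. Theorem 4.7 of the published version has the coefficient $4(L_uL_yL_g+B\ell L_h)$.

The argument for (1) represents the losses of both domains by a single function of $Z$. When the domains label the same features differently, the inequality can fail.

**Example 1.** Let $Z$ be uniform on $\{(a,b),(b,a)\}$ in both domains, and let the inputs of the two domains be disjoint copies of these lists. Both items are relevant in the source, and only $a$ is relevant in the target. The Lipschitz and invertibility conditions hold, $W_1=0$, and every head has zero source risk under RR. A constant head has target risk $1/4$, while the head with $h'(a)=\log3$ and $h'(b)=0$ has target risk $1/8$. So (1) would give $1/4\le1/8$.

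## 3 GENERALIZATION BOUND FOR RANKING VIA THE HIT DIVERGENCE

Write $\mathrm{hel}(P,Q)=(1-\int\sqrt{dP\,dQ})^{1/2}$ for the Hellinger distance. A *labeler* $\kappa$ assigns to each $v\in\mathcal V$ a distribution on $\mathcal Y$, and it labels the items of a list independently. Its Lipschitz constant is measured in $\mathrm{hel}$. For instance, a deterministic $L$-Lipschitz labeling with integer grades is an $L$-Lipschitz labeler.

**Definition 2** (Hit divergence). *An $L$-critic is a function $\psi:\mathcal V\to[0,1]$ such that $v\mapsto\mathrm{Bernoulli}(\psi(v))$ is $L$-Lipschitz in $\mathrm{hel}$. Let*
$$\mathrm{hit}_\psi(z)=1-\prod_{i=1}^\ell(1-\psi(v_i)),\qquad \Delta_L=\sup_{L\text{-critics }\psi}\big|\mathbb E_T[\mathrm{hit}_\psi(Z)]-\mathbb E_S[\mathrm{hit}_\psi(Z)]\big|.$$

This definition involves no ranking and no ranking metric. The metric enters the bound through a decomposition into simple browsing models.

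**Definition 3** (Cascade). *Let $a_1,\dots,a_d,\beta_0,\dots,\beta_d:\mathcal Y\to[0,1]$ satisfy $a_j+\beta_{j-1}\le1$. With $r_0=0$ and $r_{d+1}=\ell+1$, the associated cascade of depth $d\ge1$ is*
$$C(y)=\sum_{1\le r_1<\dots<r_d\le\ell}\ \prod_{j=1}^d a_j(y_{r_j})\prod_{j=0}^d\ \prod_{r_j<r<r_{j+1}}\beta_j(y_r).$$
*The weight $\|f\|_d$ of $f:\mathcal Y^\ell\to\mathbb R$ is the infimum of the total variation norms of signed mixtures of cascades of depth at most $d$ that equal $f$.*

Picture a user reading down the list. After $j$ clicks, the user skips an item of grade $y$ with probability $\beta_j(y)$, clicks it with probability $a_{j+1}(y)$ if $j<d$, and otherwise leaves. Then $C$ is the probability of reaching the end with $d$ clicks, so $0\le C\le1$.

**Assumption 1.** *The regret satisfies $\|\rho\|_d\le M$.*

Every metric satisfies this with $d=\ell$ and some finite $M$. The standard metrics need only small $d$ and $M$, as shown below.

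**Assumption 2.** *The heads $h\in\mathcal H$ are $L_h$-Lipschitz maps $\mathcal V\to[0,H]$.*

Thus $H$ is the logarithm of the dynamic range of the P-L parameters. Since P-L is invariant to shifting the scores, $H=L_h\,\mathrm{diam}(\mathcal V)$ always suffices.

Example 1 shows that two domains can share a good ranker while disagreeing about other rankers. We therefore measure how well they share a labeler. Fix any class $\mathcal K$ of $L_\kappa$-Lipschitz labelers, let $Y^\kappa$ denote grades drawn by $\kappa$, and set
$$\epsilon(\kappa)=\mathbb E\Big[\max_r\big|\mathbb E[\rho(r,Y)-\rho(r,Y^\kappa)\mid Z]\big|\Big],\qquad\lambda_g=\inf_{\kappa\in\mathcal K}(\epsilon_S(\kappa)+\epsilon_T(\kappa)).$$
The true labels are unrestricted. If one member of $\mathcal K$ labels both domains, then $\lambda_g=0$. Finally, let
$$\Lambda(\delta)=4\log_2^2(2/\delta)\,\big(H+3\log(\ell/\delta)\big).$$

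**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $L^2\ge L_\kappa^2+L_h^2/4$. For every $g$, every $h\in\mathcal H$, and every $\delta\in(0,1]$ with $\delta\ge\Delta_L$,*
$$\mathcal E_T(h\circ g)\le\mathcal E_S(h\circ g)+\min\Big\{3M\Lambda(\delta)^d\,\delta,\ \ \sqrt2\,BL\,W_1\Big\}+\lambda_g.$$

The first entry of the minimum is the contribution of this paper. The second is elementary, does not use the bound on the scores, and is included so that the theorem contains a bound of the form (1).

Listwise heads are covered by moving them into the feature map. Suppose, as the argument for (1) requires, that a single $L_yL_g$-Lipschitz function $\phi(z)$ labels both domains, and that the grades are integers. Take $v_i=(h(z)_i,\phi(z)_i)$, whose coordinates are a $1$-Lipschitz head and labeler. Then $\lambda_g=0$, and the second entry is $O(B(L_h+L_yL_g))$ times the original $W_1$.

**Proposition 2.** *Always $\Delta_L\le\sqrt2\,L\,W_1$. For every $\ell$ there are feature distributions with $W_1=1$ and $\Delta_L\le2^{1-\ell}$ for all $L$.*

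Applying Theorem 1 to a given metric amounts to bounding its weight.

**Corollary 3** (Bound for MRR). *For RR we have $\|\rho\|_1\le2$, and hence*
$$\mathcal E_T(h\circ g)\le\mathcal E_S(h\circ g)+6\Lambda(\delta)\,\delta+\lambda_g.$$

**Corollary 4** (Bound for NDCG). *For NDCG we have $\|\rho\|_1\le1+eN\log(\ell+1)$, and hence*
$$\mathcal E_T(h\circ g)\le\mathcal E_S(h\circ g)+3\big(1+eN\log(\ell+1)\big)\Lambda(\delta)\,\delta+\lambda_g.$$

Depth one suffices for NDCG even though its discount is not summable and its normalization couples all items. No bounds on IDCG are assumed.

**Corollary 5** (AP and cutoff metrics). *Theorem 1 holds for AP with $d=2$ and $M=1+e\log(\ell+1)$. It holds for RR@$K$ and NDCG@$K$ with $d=2K$ and $M=(N+1)^{2K}$.*

The source training lists in the passage reranking experiments of Xian et al. have exactly one item labeled relevant. If both domains have this form, labelers are unnecessary and the original joint risk can be kept.

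**Theorem 6.** *Let $u$ be RR or NDCG, and suppose Assumption 2 holds. Suppose every list has exactly one item of nonzero grade, which may depend on the list in any way. Take the infimum in $\lambda_g^*$ over $\mathcal H$. For every $g$, every $h\in\mathcal H$, and every $\delta\in(0,1]$ with $\delta\ge\Delta_{L_h/\sqrt2}$,*
$$\mathcal E_T(h\circ g)\le\mathcal E_S(h\circ g)+\Lambda(\delta)^2\,\delta+3\lambda_g^*.$$

## 4 ESTIMATING THE HIT DIVERGENCE

Consider the discriminator that flags item $i$ with probability $\psi(v_i)$ and answers "target" if any item is flagged. The sum of its error rates on the two domains is $1-\mathbb E_T[\mathrm{hit}_\psi]+\mathbb E_S[\mathrm{hit}_\psi]$. So $\Delta_L$ is the best advantage of a scalar item-level network with noisy-OR pooling, allowing its answer to be flipped.

The proof of Theorem 1 uses only critics of the form
$$\psi(v)=\sum_{y\in\mathcal Y}\kappa(y\mid v)\,\varphi_y(h(v)),\qquad h\in\mathcal H,\ \kappa\in\mathcal K,\tag{2}$$
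where each $\varphi_y$ is a $\frac12$-critic on $[0,H]$. The theorem therefore remains valid with $\Delta_L$ replaced by the supremum $\Delta_{\mathcal H,\mathcal K}$ over these critics.

Fix $g$, and let a hat denote the plug-in estimate from $n$ independent unlabeled lists per domain.

**Proposition 7.** *Each of the following holds with probability at least $1-\eta$.*

*(a) If $\mathcal V\subseteq[0,1]^k$ with $k\ge3$, then*
$$|\widehat\Delta_L-\Delta_L|\le c_k(1+L)\sqrt\ell\;n^{-1/k}+\sqrt{\log(1/\eta)/n}.$$

*(b) Let $A\ge2$. Suppose that, for all $\varepsilon\le1$, the classes $\mathcal H$ and $\mathcal K$ have $\varepsilon$-nets of size at most $(A/\varepsilon)^p$, in the uniform distance and the uniform total variation distance respectively. Then*
$$|\widehat\Delta_{\mathcal H,\mathcal K}-\Delta_{\mathcal H,\mathcal K}|\le c\sqrt{\frac{p\log(A\ell)+N(1+H)\sqrt\ell+\log(1/\eta)}{n}}.$$

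*Here $c$ is an absolute constant and $c_k$ depends only on $k$.*

Taking $\delta$ to be the estimate plus this error, capped at one, turns the divergence term of Theorem 1 into an empirical quantity. By contrast, if both domains are uniform on $[0,1]^{\ell k}$, then $W_1=0$ but $\mathbb E\widehat W_1\ge n^{-1/(\ell k)}/8$. This is the volume argument of Dudley (1969): with probability at least $1/2$, a target list is at distance at least $n^{-1/(\ell k)}/4$ from all $n$ source lists.

## 5 OPTIMALITY OF THE BOUND

Fix $\mu_S^Z$, $\mu_T^Z$, $L$ and $H$. Let $\Gamma$ be the supremum of $|\mathcal E_T-\mathcal E_S|$ over heads into $[0,H]$ and labelers with $L_\kappa^2+L_h^2/4\le L^2$, where the same labeler labels both domains. Any symmetric function of the feature distributions that can serve as the middle term of Theorem 1 is at least $\Gamma$.

**Theorem 8.** *There is an absolute constant $c>0$ such that, for RR and for NDCG, and for every pair of feature distributions,*
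$$\frac{c\,\Delta_L}{\log^2\ell}\ \le\ \Gamma\ \le\ 3M\Lambda(\Delta_L)\,\Delta_L.$$
*Here $M$ is the weight bound of Corollary 3 or 4, and the right side is read as $0$ when $\Delta_L=0$.*

In particular, the worst-case gaps for MRR and NDCG agree up to these factors on every pair of domains. The lower bound uses random labelers, under which a list may have no relevant item.

The dependence on the score range cannot be removed.

**Proposition 9.** *For every integer $J\ge1$ there is an instance of Corollary 3 with $\ell=2J+2$, $H=O(J)$, $\lambda_g=0$ and $\Delta_L\le1/J$, in which $\mathcal E_T-\mathcal E_S>1/3$.*

## 6 RELATED WORK

**Domain Adaptation.** The closest work is Xian et al. (2023), from which we take the setting and the P-L risk. It builds on Ben-David et al. (2007) and Shen et al. (2018). Comparing both domains with a Lipschitz reference labeling is a familiar device (Courty et al., 2017). Chen & Xia (2025) give transport bounds for general losses, with the transport taken over whole inputs. Our $\Gamma$ is a discrepancy in the spirit of Mansour et al. (2009), and it bounds the gap by definition. Theorem 8 shows that it is nearly equal to a divergence that involves neither the metric nor any sorting.

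**Ranking Metrics and Multiple-Instance Learning.** Definition 3 is modeled on cascade click models (Craswell et al., 2008) and the metrics derived from them (Chapelle et al., 2009). Noisy-OR pooling is standard in multiple-instance learning (Maron & Lozano-Pérez, 1998), whose sample complexity is studied by Sabato & Tishby (2012). The hit divergence is a classifier-induced divergence, in the sense of Ben-David et al., for these bag classifiers.

**Inverting Generating Functions.** It is classical that the expectations of $\prod_i(1-\psi(v_i))$ determine the law of a point process (Daley & Vere-Jones, 2008). Theorem 1 is a quantitative version of this fact for ranking functionals. Recovering counts from thinned zero-count probabilities appears in on/off photon detection (Rossi et al., 2004). Related stability estimates for generating functions underlie population recovery (Polyanskiy et al., 2017; De et al., 2017). Lemma 11 is an elementary estimate of this kind.

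## 7 CONCLUSION

For Lipschitz scorers with bounded range, worst-case transfer under MRR and NDCG is determined, up to logarithmic factors, by how well a noisy-OR of item-level decisions distinguishes the domains. This replaces the list-level Wasserstein distance by a weaker divergence that can be estimated from polynomially many lists in $\ell$. We have not optimized the logarithmic factors, which are large at practical sizes, and we have not tested the discriminator experimentally.

## A OMITTED PROOFS

Write $\mathbb E_{T-S}=\mathbb E_T-\mathbb E_S$. We use the following standard results.

**Fact 10.**

1. *Total variation is at most $\sqrt2\,\mathrm{hel}$. The square $\mathrm{hel}^2$ is subadditive over product measures. Applying a common Markov kernel does not increase $\mathrm{hel}$.*
2. *Exponential laws with rates $e^s$ and $e^{s'}$ have $\mathrm{hel}^2=1-\mathrm{sech}\frac{s-s'}2\le(s-s')^2/8$.*
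3. *For $\theta,\theta'\in[0,\pi/2]$, Bernoulli laws with means $\sin^2\theta$ and $\sin^2\theta'$ have $\mathrm{hel}^2=1-\cos(\theta-\theta')$. Hence $\frac2\pi|\theta-\theta'|\le\mathrm{hel}\le|\theta-\theta'|/\sqrt2$.*
4. *(Markov's inequality; see Borwein & Erdélyi, 1995.) A polynomial $P$ of degree at most $m$ satisfies $\sup_I|P'|\le(2m^2/|I|)\sup_I|P|$ on any compact interval $I$.*

The proof of Theorem 1 has two steps. Hit probabilities control the probabilities of "exactly one" events, and under P-L every cascade is an integral of such probabilities over a logarithmic range of time scales.

**Lemma 11.** *Let $v\mapsto\pi(v)$ be an $L$-Lipschitz map, in $\mathrm{hel}$, into distributions on the categories $\{0,1,\dots,d,*\}$. Let*
$$p_\pi(z)=\sum_{i_1,\dots,i_d\ \mathrm{distinct}}\ \prod_{j=1}^d\pi_j(v_{i_j})\prod_{i\notin\{i_1,\dots,i_d\}}\pi_0(v_i).$$
*If $\delta\in(0,1]$ and $\delta\ge\Delta_L$, then $|\mathbb E_{T-S}[p_\pi]|\le2\,(4\log_2^2(2/\delta))^d\,\delta$.*

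*Proof.* Assign categories to the items independently according to $\pi$, and consider the polynomial
$$F(x)=\mathbb E_{T-S}\prod_{i=1}^\ell\Big(\pi_0(v_i)+\sum_{j=1}^dx_j\pi_j(v_i)\Big).$$
The coefficient of $\prod_jx_j^{n_j}$ is the difference between the target and source probabilities that no item has category $*$ and that $n_j$ items have category $j$ for each $j\geq 1$. These events are disjoint, so the absolute values of the coefficients sum to at most $2$. The coefficient of $x_1\cdots x_d$ is $\mathbb E_{T-S}[p_\pi]$.

For $x\in[0,1]^d$, flag category $*$ always, category $j\ge1$ with probability $1-x_j$, and category $0$ never. The flagging probability $\psi=1-\pi_0-\sum_jx_j\pi_j$ is an $L$-critic by Fact 10.1. Therefore $|F(x)|=|\mathbb E_{T-S}[\mathrm{hit}_\psi]|\le\delta$.

Let $m=\lfloor\log_2(2/\delta)\rfloor\ge1$, and let $F_m$ keep the monomials of $F$ that have degree at most $m$ in each variable. On $[0,\frac12]^d$ we have $|F-F_m|\le2\cdot2^{-(m+1)}\le\delta$, so $|F_m|\le2\delta$ there. Applying Fact 10.4 once in each variable gives $|\partial_1\cdots\partial_dF_m(0)|\le(4m^2)^d\cdot2\delta$. ∎

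*Proof of Theorem 1.* Fix $\kappa\in\mathcal K$. Given $Z$, the ranking is independent of the grades. Replacing $Y$ by $Y^\kappa$ therefore changes the two risks by at most $\epsilon_S(\kappa)$ and $\epsilon_T(\kappa)$. It suffices to bound $|\mathcal E_T-\mathcal E_S|$ by the minimum when $\kappa$ labels both domains, and then take the infimum over $\kappa$.

**Marks.** Give each item $v$, independently, a mark with four independent components:

- a grade $Y\sim\kappa(v)$;
- two exponential variables $\tau,\tau'$ of rate $w(v)=e^{h(v)-H}\in[e^{-H},1]$;
- a uniform variable $U$ on $[0,1]$.

By Facts 10.1 and 10.2, the law of the mark is $L$-Lipschitz in $v$. Sorting by $\tau$ produces the P-L ranking, and $\tau,\tau+\tau'$ are the first two arrivals of a Poisson process of rate $w(v)$.

The regret is a $[0,B]$-valued function of the $\ell$ marks. By Fact 10.1, its conditional mean is $\sqrt2BL$-Lipschitz in $z$. This proves the second entry of the minimum.

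**Integral representation.** For the first entry, write $\Lambda=\Lambda(\delta)$ and note that $\Lambda\ge8$. By Assumption 1, it suffices to prove $|\mathbb E_{T-S}[C]|\le3\Lambda^d\delta$ for every $d$ and every cascade $C$ of depth $d$.

For $s\in(0,\infty)^d$, put $t_j=s_1+\dots+s_j$, $t_0=0$ and $t_{d+1}=\infty$. Let $\bar a_j(v)$ and $\bar\beta_j(v)$ be the means of $a_j$ and $\beta_j$ under $\kappa(v)$, and define
$$\pi^s_0=\sum_{j=0}^d\bar\beta_j\,(e^{-wt_j}-e^{-wt_{j+1}}),\qquad \pi^s_j=\bar a_j\,ws_j\,e^{-wt_j}\quad(1\le j\le d).$$
Index the terms of $C$ by the clicked items, and condition on their arrival times $t_1<\dots<t_d$. The $j$-th clicked item contributes the density $\bar a_jwe^{-wt_j}=\pi_j^s/s_j$. Every other item independently contributes $\pi_0^s$. Hence
$$\mathbb E[C\mid Z=z]=\int_{(0,\infty)^d}p_{\pi^s}(z)\prod_{j=1}^d\frac{ds_j}{s_j}.\tag{3}$$

**The integrand satisfies Lemma 11.** We obtain $\pi^s$ from the mark by a rule that does not look at $v$. Let $j\in\{1,\dots,d+1\}$ be the index with $\tau\in(t_{j-1},t_j]$.

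- If $U\le\beta_{j-1}(Y)$, output $0$.
- If $j\le d$, $\tau+\tau'>t_j$ and $\beta_{j-1}(Y)<U\le\beta_{j-1}(Y)+a_j(Y)$, output $j$.
- Otherwise, output $*$.

The Poisson process has no arrival in $[0,t_{j-1}]$ and exactly one in $(t_{j-1},t_j]$ with probability $ws_je^{-wt_j}$. Since $a_j+\beta_{j-1}\le1$, the outputs $0,\dots,d$ have probabilities $\pi_0^s,\dots,\pi_d^s$. So $\pi^s$ is $L$-Lipschitz by Fact 10.1.

Given the grade, the output depends on $v$ only through $(\tau,\tau')$, whose law is $\frac12$-Lipschitz in $h(v)$. The critics used in Lemma 11 therefore have the form (2).

**Truncation.** Let $s_-=\delta/\ell^2$ and $s_+=e^H\log(\ell/\delta)$. The probability that some item has $\tau>s_+$ is at most $\delta$. Each of the $\ell$ gaps between consecutive values of $\tau$, starting from time $0$, is conditionally exponential with rate at most $\ell$. So the probability that some gap is below $s_-$ is at most $\ell^2s_-=\delta$.

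Outside these two events, every term of $C$ has $s\in[s_-,s_+]^d$. The terms are nonnegative and $C\le1$, so restricting (3) to this box removes an amount in $[0,2\delta]$. Also $\log(s_+/s_-)\le H+3\log(\ell/\delta)$. Lemma 11 now gives
$$|\mathbb E_{T-S}[C]|\le2\delta\,\big(4\log_2^2(2/\delta)\log(s_+/s_-)\big)^d+2\delta\le3\Lambda^d\delta.\qquad∎$$

*Proof of Proposition 2.* By Fact 10.1, $\mathrm{hit}_\psi$ is $\sqrt2L$-Lipschitz, which gives the inequality. For the separation, let $\mathcal V=\{0,1\}$, and let $\mu_S^Z$ and $\mu_T^Z$ be uniform on the strings of even and odd parity. Then $W_1=1$, while for every $\psi:\mathcal V\to[0,1]$,
$$|\mathbb E_{T-S}[\mathrm{hit}_\psi]|=2^{1-\ell}\,|\psi(1)-\psi(0)|^\ell\le2^{1-\ell}.\qquad∎$$

Two observations help in bounding weights.

First, $\mathbb 1[y\ne0]$ is the cascade with $a_1(y)=\mathbb 1[y>0]$, $\beta_0(y)=\mathbb 1[y=0]$ and $\beta_1=1$. For RR, NDCG and AP we have $\rho=\mathbb 1[y\ne0]-u$, so $\|\rho\|_d\le1+\|u\|_d$.

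Second, call the expression in Definition 3 a *relaxed* cascade if its parameters are nonnegative, $\beta_d\le1$, and $a_j+\beta_{j-1}\le1+1/\ell$. Dividing all parameters by $1+1/\ell$ gives a cascade. Each term has $\ell$ factors, so a relaxed cascade has weight at most $(1+1/\ell)^\ell\le e$.

*Proof of Corollary 3.* Since $1/r=\int_0^1q^{r-1}dq$, RR is the average over $q\in[0,1]$ of the cascades with $a_1(y)=y$, $\beta_0(y)=q(1-y)$ and $\beta_1=1$. ∎

For NDCG we use Bernstein functions, which are the functions on $(0,\infty)$ of the form $a+bx+\int_{(0,\infty)}(1-e^{-xt})\,\sigma(dt)$ with $a,b,\sigma\ge0$. Such a function is *complete* if $\sigma$ has a completely monotone density. We need three facts about a nonzero complete Bernstein function $f$ (Schilling et al., 2012, Chapters 3 and 5–7):

- The function $x/f(x)$ is also complete Bernstein.
- If $f(\infty)=\infty$, then $1/f$ is the Laplace transform of a completely monotone function.
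- If $f(0+)=0$, then the functions $e^{-\alpha f}$, $\alpha>0$, are the Laplace transforms of a convolution semigroup of probability measures on $[0,\infty)$.

The function $\log(1+x)$ is complete Bernstein, so $D(x)=\int_0^\infty e^{-xt}\chi(t)\,dt$ with $\chi$ completely monotone. Substituting $q=e^{-t}$ gives $D(r)=\int q^{r-1}\nu(dq)$ for a probability measure $\nu$ on $(0,1)$. Moreover,
$$G(n):=\sum_{r=1}^nD(r)=\int_0^\infty(1-e^{-nt})\frac{\chi(t)}{e^t-1}\,dt.$$
The density is a product of completely monotone functions. So $G$ extends to a complete Bernstein function with $G(0+)=0$ and $G(\infty)=\infty$.

*Proof of Corollary 4.* For a sequence $y$ of any length,
$$\mathrm{IDCG}(y)=\sum_{i=1}^N(\gamma_i-\gamma_{i-1})\,G(\#\{r:y_r\ge\gamma_i\}).$$
For $\alpha>0$, take independent $\zeta_i\in(0,1]$ with $\mathbb E\zeta_i^n=e^{-\alpha(\gamma_i-\gamma_{i-1})G(n)}$, and put $\xi(\gamma_j)=\prod_{i\le j}\zeta_i$. Then $\mathbb E\prod_r\xi(y_r)=e^{-\alpha\,\mathrm{IDCG}(y)}$. Integrating over $\alpha$ gives a measure $\omega$ on functions $\xi:\mathcal Y\to(0,1]$ such that
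$$\int\prod_r\xi(y_r)\,\omega(d\xi)=\frac1{\mathrm{IDCG}(y)}\quad\text{for every nonzero }y\text{ of any length}.\tag{4}$$

For a grade $\gamma>0$, let $c=1+1/\ell-q\xi(\gamma)$. Let $C_{\gamma,q,\xi}$ be the relaxed cascade with $a_1(y)=c\,\mathbb 1[y=\gamma]$, $\beta_0=q\xi$ and $\beta_1=\xi$. By (4),
$$\mathrm{NDCG}=\sum_{\gamma>0}\iint\frac{\gamma\,\xi(\gamma)}{c}\,C_{\gamma,q,\xi}\ \nu(dq)\,\omega(d\xi).$$
Expand $1/c$ as a geometric series, and apply (4) to the sequence consisting of $j$ copies of $\gamma$. Since $G(j)\ge jD(j)$,
$$\iint\frac{\gamma\,\xi(\gamma)}c\,d\nu\,d\omega=\sum_{j\ge1}\Big(\frac\ell{\ell+1}\Big)^j\frac{D(j)}{G(j)}\le\sum_{j\ge1}\frac1j\Big(\frac\ell{\ell+1}\Big)^j=\log(\ell+1).$$
Thus $\|\mathrm{NDCG}\|_1\le eN\log(\ell+1)$. ∎

*Proof of Corollary 5.* For AP, let $q,\xi\in(0,1)$ and $c=1+1/\ell-q\xi$. For $d\in\{1,2\}$, let $C_d$ be the relaxed cascade with $a_j(y)=cy$, $\beta_j(y)=q\xi^y$ for $j<d$, and $\beta_d(y)=\xi^y$. With $n=\sum_ry_r$, the identity $1/(rn)=\iint q^{r-1}\xi^{n-1}dq\,d\xi$ gives
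$$\mathrm{AP}=\iint\Big(\frac{C_1}c+\frac{q\xi\,C_2}{c^2}\Big)dq\,d\xi,\qquad\iint\Big(\frac1c+\frac{q\xi}{c^2}\Big)dq\,d\xi=\log(\ell+1).$$

For the cutoff metrics with $\ell\le2K$, the indicator of each sequence is a cascade of depth $\ell$, which suffices. Suppose $\ell>2K$. Select the first $K$ positions, together with the $K$ best-graded remaining positions, breaking ties in favor of earlier ones. The selected grades $(b_1,\dots,b_{2K})$, read in list order, determine the regret, which lies in $[0,1]$.

Let $b=\min_{j>K}b_j$, and let $j^*$ be the last index with $b_{j^*}=b$. The indicator of this pattern is the cascade with $a_j(y)=\mathbb 1[y=b_j]$ and
$$\beta_j(y)=\begin{cases}0&j<K,\\ \mathbb 1[y<b]&K\le j<j^*,\\ \mathbb 1[y\le b]&j\ge j^*.\end{cases}$$
There are at most $(N+1)^{2K}$ patterns. ∎

*Proof of Theorem 6.* For RR, use $D(r)=1/r$ and the uniform measure $\nu$ in this proof. Fix $h'\in\mathcal H$. Let $i^*$ be the relevant item, and let $i'$ be the top item of an independent P-L ranking under $h'$. The regret of $R$ is $1-D(R_{i^*})$, and on each domain
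$$\mathbb E|D(R_{i^*})-D(R_{i'})|\le\mathbb P(i'\ne i^*)\le\frac{\mathcal E(h'\circ g)}{1-D(2)}\le3\,\mathcal E(h'\circ g).$$
It remains to show that $|\mathbb E_{T-S}[D(R_{i'})]|\le\Lambda^2\delta$.

Let $w=e^{h-H}$ and $w'=e^{h'-H}$. Conditioning on the arrival times $t,t'$ of item $i'$ in the two rankings gives
$$\mathbb E[D(R_{i'})\mid Z=z]=\iiint p_\pi(z)\,\frac{dt}t\,\frac{dt'}{t'}\,\nu(dq),$$
where $d=1$ and
$$\pi_1=wte^{-wt}\cdot w't'e^{-w't'},\qquad\pi_0=e^{-w't'}\big(q+(1-q)e^{-wt}\big).$$
Run independent Poisson processes of rates $w$ and $w'$ up to times $t$ and $t'$. Then $\pi_1$ is the probability that each has exactly one arrival. Likewise, $\pi_0$ is the probability that the second has none and that either the first has none or an independent $q$-coin lands heads. These events are disjoint and are determined by four exponential variables and the coin. So $\pi$ is $(L_h/\sqrt2)$-Lipschitz.

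Restricting $t,t'$ to $[s_-,s_+]$ removes an amount in $[0,4\delta]$, as in the proof of Theorem 1. Since $\log(s_+/s_-)\le\Lambda/4$ and $\Lambda\ge8$, Lemma 11 bounds the difference by $2\Lambda\log(s_+/s_-)\,\delta+4\delta\le\Lambda^2\delta$. ∎

*Proof of Proposition 7.* The estimation error is at most the sum, over the two domains, of $\sup_\psi|(\widehat{\mathbb E}-\mathbb E)\mathrm{hit}_\psi|$. By McDiarmid's inequality, this sum exceeds its mean by more than $\sqrt{\log(1/\eta)/n}$ with probability at most $\eta$.

We bound the mean with two standard estimates (see von Luxburg & Bousquet, 2004). A class of $[0,1]$-valued functions with uniform covering numbers $\mathcal N(\varepsilon)$ has expected uniform deviation
$$O\Big(\inf_{0<\alpha\le1}\Big\{\alpha+n^{-1/2}\int_\alpha^1\sqrt{\log2\mathcal N(\varepsilon)}\,d\varepsilon\Big\}\Big).$$
The $L'$-Lipschitz functions from a subset of $[0,1]^k$ to $[0,\pi/2]$ have $\log\mathcal N(\varepsilon)=O_k(((1+L')/\varepsilon)^k)$ for $\varepsilon\le1$.

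(a) Write $\psi=\sin^2\theta$. By Facts 10.1 and 10.3, $\theta$ is $(\pi L/2)$-Lipschitz, and changing $\theta$ uniformly by $\varepsilon/\sqrt\ell$ changes $\mathrm{hit}_\psi$ by at most $\varepsilon$. So the functions $\mathrm{hit}_\psi$ have $\log\mathcal N(\varepsilon)=O_k(((1+L)\sqrt\ell/\varepsilon)^k)$. Take $\alpha=\min\{1,(1+L)\sqrt\ell\,n^{-1/k}\}$.

(b) Each $\varphi_y$ in (2) is $1$-Lipschitz. Changing $h$ and $\kappa$ by $\varepsilon/(3\ell)$ each therefore changes $\mathrm{hit}_\psi$ by at most $2\varepsilon/3$. Changing all the angles $\arcsin\sqrt{\varphi_y}$ by $\varepsilon/(3\sqrt\ell)$ changes it by at most $\varepsilon/3$, again by Facts 10.1 and 10.3. Hence
$$\log\mathcal N(\varepsilon)=O\big(p\log(3A\ell/\varepsilon)+N(1+H)\sqrt\ell/\varepsilon\big),$$
and we let $\alpha\to0$. ∎

*Proof of Theorem 8.* The upper bound is Theorem 1 applied in both directions, with $\delta\to0$ if $\Delta_L=0$. For the lower bound, use a constant head and only the grades $0$ and $\gamma_1$. Let $f(n)$ be the expected utility of a uniformly random ranking when $n$ items are relevant.

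**A representation of $f$.** We claim that there is a measure $\varpi$ on $(0,1]$ with
$$f(n)=\int\big(1-(1-x)^n\big)\,\varpi(dx),\qquad0\le n\le\ell,\tag{5}$$
whose moments
$$m_s:=\int x^s\,\varpi(dx)=s\int_0^1x^{s-1}\varpi([x,1])\,dx$$
satisfy $m_s=O(1/\log\log\ell)$ at $s=\log\log\ell/\log\ell$, for large $\ell$.

For NDCG and $n\geq1$, we have $f(n)=\frac{G(\ell)}\ell\cdot\frac n{G(n)}$. This formula defines a Bernstein function, which has no linear term because $G(\infty)=\infty$. Substituting $x=1-e^{-t}$ and placing the constant term at $x=1$ gives (5) for all integers $n\ge0$. Taking $n=\lceil1/x\rceil$ and using $G(n)\ge nD(n)$,
$$(1-e^{-1})\,\varpi([x,1])\le f(n)\le\frac{G(\ell)}\ell\log_2(3/x).$$
Since $G(\ell)/\ell=O(1/\log\ell)$, we get $m_s=O(1/(s\log\ell))$, as claimed.

For RR, generate the ranking by independent uniform times, and condition on the time $t$ of the first relevant item:
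$$f(n)=\int_0^1\!\!\int_0^1n(1-t)^{n-1}(1-t+tq)^{\ell-n}\,dt\,dq.$$
Substitute $\sigma=1-t+tq$ and $x=tq/\sigma$, so that $dt\,dq=\sigma\,d\sigma\,dx/(1-\sigma+\sigma x)$. This gives
$$f(n)=\int_0^1n(1-x)^{n-1}\Big(\int_0^1\frac{\sigma^\ell\,d\sigma}{1-\sigma+\sigma x}\Big)dx.$$
The inner integral is continuous and decreasing in $x$. Taking it as $\varpi([x,1])$ yields (5). Extending the $x$-integral in $m_s$ to $(0,\infty)$ shows that, for $0<s\le1/2$,
$$m_s\le\frac{\pi s}{\sin\pi s}\int_0^1\sigma^{\ell-s}(1-\sigma)^{s-1}d\sigma=O(\ell^{-s}/s),$$
where we used $\sigma^{\ell-s}\le e^{-(\ell-1)(1-\sigma)}$. The claim follows because $\ell^{-s}=1/\log\ell$ at the chosen $s$.

**Inversion.** Fix an $L$-critic $\psi$. For $t\in[0,1]$, the labeler that makes $v$ relevant with probability $t\psi(v)$ is $L$-Lipschitz by Fact 10.1. Put $P(t)=\mathbb E_{T-S}[\mathrm{hit}_{t\psi}]$. With $n$ relevant items the expected regret is $\mathbb 1[n>0]-f(n)$. By (5), the risk gap under this labeler is
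$$Q(t)=P(t)-\int P(xt)\,\varpi(dx).$$
Both $P$ and $Q$ are polynomials of degree at most $\ell$ that vanish at $0$, and $|Q|\le\Gamma$ on $[0,1]$. By Fact 10.4, for every $s\in(0,1]$,
$$|Q(t)|\le\Gamma\min\{1,2\ell^2t\}\le\Gamma\,(2\ell^2t)^s.$$
The finite quantity $V=\sup_{0<t\le1}|P(t)|/t^s$ therefore satisfies $V\le\Gamma(2\ell^2)^s+m_sV$. Whenever $m_s<1$,
$$|\mathbb E_{T-S}[\mathrm{hit}_\psi]|=|P(1)|\le\frac{(2\ell^2)^s}{1-m_s}\,\Gamma.$$
For $\ell$ above an absolute constant, take $s=\log\log\ell/\log\ell$. Then $m_s\le1/2$ and $(2\ell^2)^s\le2\log^2\ell$. For the finitely many remaining $\ell\ge2$, take $s=1$, for which $m_1=f(1)<1$. Taking the supremum over $\psi$ finishes the proof. ∎

*Proof of Proposition 9.* For $1\le j\le J+1$ and $y\in\{0,1\}$, create an item $(j,y)$ with grade $y$ and P-L parameter $21^j$. Add a filler item with grade $0$ and parameter $1/\ell$. Then $H=O(J)$, and the Lipschitz conditions hold once the items are placed far enough apart.

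To draw a list, choose $j$ uniformly from $\{2,\dots,J+1\}$, and include both items of every level below $j$. Add $(j,1)$ in the source or $(j,0)$ in the target, and pad with fillers. The other items have total parameter at most $21^j/10$, so the level-$j$ item is ranked first with probability at least $10/11$. Hence $\mathcal E_S\le1/11$ and $\mathcal E_T\ge5/11$.

For any $\psi:\mathcal V\to[0,1]$, put $b_{j,y}=1-\psi((j,y))$ and $b_j=b_{j,0}b_{j,1}$. Since $|b_{j,1}-b_{j,0}|\le1-b_j$, a telescoping sum gives
$$|\mathbb E_{T-S}[\mathrm{hit}_\psi]|\le\frac1J\sum_{j=2}^{J+1}(1-b_j)\prod_{i<j}b_i\le\frac1J.\qquad∎$$
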